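# Learning Hidden Weights from One Oscillation: Algebraic Independence in Leaky tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line adaptation of all parameters of a recurrent network from one scalar periodic signal. The signal is assumed to be the noise-free output of a tanh network of known size with positive decay rates and an invertible weight matrix (or, more generally, a controllability property). We prove that the sensitivities of the output to all weights, biases, decay rates and initial values are linearly independent exactly when every neuron has a path to the output and no neuron is constant or copies another up to sign.

In that case teacher-forced gradient learning converges locally exponentially, provided the gain is small and the forced network is stable. A Kalman-type rule converges locally at any prescribed rate without the stability assumption. With random restarts it converges almost surely, up to renumbering and sign changes of the hidden neurons.

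These results rest on a Lindemann–Weierstrass theorem for trajectories. If the leak is invertible, the controllability property holds and there are no constant or duplicated neurons, then no nonzero exponential polynomial vanishes along the trajectory. In particular the states and activations are algebraically independent.

## 1 Introduction

Doya and Yoshizawa [4] modelled the memorization of a rhythmic movement by a recurrent network which is driven by a periodic signal and changes its weights until its output follows that signal. The drive is then replaced by the network's own output, and the oscillation should continue. Their gradient rule acts on hidden weights as well as on output weights. It came without a convergence proof, and it was unclear whether its failures were caused by the algorithm or by the problem.

Weiß [15] approached the question through adaptive control, assuming that the signal comes from a second network; see also [12, 14]. He obtained global convergence for a chain of neurons with one unknown row of weights, provided that the activations are linearly independent along the orbit. He verified this persistency of excitation (PE) condition for three neurons. His rule for a full weight matrix needs the entire state, and a contraction hypothesis which excludes self-sustained oscillations. For general matrices he argued that PE is generic among periodic linear systems, but could not show that the system arising from a network is generic.

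When hidden weights are unknown, the functions that have to be independent are the derivatives of the output with respect to the parameters. Equivalently, the Fisher information has to be nonsingular. Local convergence results for recurrent gradient learning, such as [9], assume a condition of this kind. For feedforward networks with freely varying inputs it was established by Fukumizu [5] for one hidden layer and by Grohs and Trödler [6] for tanh networks of any depth. For recurrent networks, Albertini and Sontag [1] recover the weights from the whole input/output map. The minimality criteria of Defourneau and Petreczky [3] assume that the reachable states of an associated rational system satisfy no polynomial equation. An autonomous oscillator offers only a single curve, and these results do not tell us what happens on it.

We show that this curve is as generic as Weiß needed, in an algebraic sense. Consider a system
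$$\dot x=Ax+b_0+\sum_j b_j\tanh z_j,$$
where the $z_j$ are affine in $x$, the matrix $A$ is invertible and $(A,[b_1,\dots,b_n])$ is controllable. Suppose that along a real solution no $z_j$ is constant and no two agree up to sign. Then no nonzero function $\sum_iP_i(x)e^{\gamma_i(x)}$, with polynomials $P_i$ and linear forms $\gamma_i$, vanishes along that solution (Theorem 4.1).

A rank condition can therefore be moved from the given orbit to a network with very large biases, where it can be checked by hand. Under invertibility of the leak and controllability, this gives an exact criterion for nonsingular Fisher information (Theorem 2.4). The criterion does not follow from uniqueness of the weights: Example 4.6 exhibits a network which is determined by its output but has singular Fisher information.

Section 2 fixes the model. Section 3 derives convergence of three learning schemes and treats the replication phase. The schemes are of known types; what is new is that their excitation hypothesis is proved. Section 4 contains the proofs of the independence theorems, which start from a theorem of Ax [2].

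## 2 Problem Formulation

Let $\sigma=\tanh$, applied componentwise. We consider networks of $m$ neurons,
$$\dot x=f(x,w)=Ax+W\sigma(x)+\beta,\qquad A=-\operatorname{diag}(\tau_i),\qquad y=c^\top x=x_1. \tag{1}$$
All $d=m^2+2m$ parameters $w=(W,\beta,\tau)$ are adjustable. A signed permutation matrix $\Pi$ with $\Pi c=c$ maps solutions of (1) to solutions with the same output for the data $(\Pi A\Pi^\top,\Pi W\Pi^\top,\Pi\beta)$. We denote the corresponding parameters by $\Pi\cdot w$.

**Definition 2.1** *A solution of (1) is* nondegenerate *if no $x_i$ is constant and no $x_i\pm x_j$ with $i\ne j$ vanishes identically. The network is* connected *if every neuron has a path to neuron 1, where $j\to i$ is an edge when $W_{ij}\neq0$.*

The learner observes only the output $y^\star$ of a reference solution $x^\star$ with unknown parameters $w^\star$.

**Assumption 2.2** *All $\tau_i^\star$ are positive and the pair $(A^\star,W^\star)$ is controllable.*

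Controllability holds, for instance, if $\det W^\star\ne0$, or if the $\tau_i^\star$ are distinct and $W^\star$ has no zero row.

**Assumption 2.3** *The reference network is connected, and $x^\star$ is nondegenerate and $T$-periodic.*

To first order, a change of the initial value together with a change $p=(\Delta,\delta,\rho)$ of $w$ changes a solution by $\xi$, where
$$\dot\xi=f_x\xi+f_wp=\bigl(A+W\operatorname{diag}\sigma'(x_j)\bigr)\xi+\Delta\sigma(x)+\delta-\operatorname{diag}(\rho)x. \tag{2}$$
We call a nonzero solution $(\xi,p)$ of (2) a *silent variation* if $\xi_1\equiv0$. There is no silent variation exactly when the $m+d$ sensitivities of $y$ are linearly independent (LI). By analyticity, the time interval on which this is tested does not matter.

**Theorem 2.4** *Let all $\tau_i$ be nonzero and let $(A,W)$ be controllable. A solution of (1) has no silent variation if and only if it is nondegenerate and the network is connected.*

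The proof is in Section 4.3. Outside finitely many hyperplanes of weight space, its conditions need no checking along the orbit:

**Lemma 2.5** *Let all $\tau_i$ be nonzero. Suppose that for every nonzero $a\in\{-1,0,1\}^m$ the entries of $Wa$ are nonzero and have distinct absolute values. Then the network is connected and every nonconstant solution is nondegenerate.*

**Proof:** Unit vectors $a$ show that $W$ has no zero entry. Let $x_l$ be nonconstant. Put $a_j=\pm1$ if $x_j\equiv\pm x_l$, and $a_j=0$ otherwise. If $x_i$ is constant, then $\sum_jW_{ij}\sigma(x_j)$ is affine in $x$ along the solution. Collecting equal terms and applying Corollary 4.4(ii) gives $(Wa)_i=0$. In the same way $x_i\equiv\pm x_k$ gives $(Wa)_i=\pm(Wa)_k$. ∘

## 3 Learning Rule

During learning the signal $y^\star$ replaces the network's own output. Let $\hat f(x,w,t)$ be $f(x,w)$ with $\sigma(x_1)$ replaced by $\sigma(y^\star(t))$. Gradient descent on $(y-y^\star)^2$ with forward sensitivities $S\in\mathbb R^{m\times d}$, as in [16], reads
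$$\dot x=\hat f,\qquad \dot S=\hat f_xS+\hat f_w,\qquad \dot w=-\eta\,(y-y^\star)\,QS^\top c, \tag{3}$$
with $\eta>0$ and $Q\in PD(d)$. Along the reference solution $\hat f_x$ equals
$$M(t)=A^\star+W^\star\operatorname{diag}\bigl(0,\sigma'(x_2^\star),\dots,\sigma'(x_m^\star)\bigr).$$

**Theorem 3.1** *Let Assumptions 2.2 and 2.3 hold and let $\dot e=M(t)e$ be exponentially stable. Let $S^\star$ be the $T$-periodic solution of $\dot S=MS+f_w(x^\star,w^\star)$. Then for all sufficiently small $\eta>0$ the solution $(x^\star,S^\star,w^\star)$ of (3) is locally exponentially stable.*

**Proof:** Put $\phi=S^{\star\top}c$ and suppose $\phi^\top p\equiv0$. Then $\xi=S^\star p$ satisfies $\xi_1\equiv0$. As $M$ and $f_x$ differ only in their first column, $\xi$ solves (2), and Theorem 2.4 gives $p=0$. So $\phi$ is PE:
$$\bar R=\int_0^T\phi\phi^\top dt>0.$$

Linearize (3), and let $e$ and $p$ be the errors in $x$ and $w$. The error in $S$ does not enter their equations, and it obeys a stable linear equation driven by them. With $\tilde e=e-S^\star p$ we get
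$$\dot p=-\eta Q\phi(\phi^\top p+\tilde e_1),\qquad \dot{\tilde e}=M\tilde e-S^\star\dot p.$$
If $\Phi_M$ is the monodromy matrix of $M$, the monodromy matrix of this system is
$$\begin{bmatrix}\Phi_M+O(\eta)&O(\eta)\\O(\eta)&I-\eta Q\bar R+O(\eta^2)\end{bmatrix}.$$
Its eigenvalues are close to those of $\Phi_M$ or have the form $1-\eta\mu+o(\eta)$, where $\mu>0$ is an eigenvalue of $Q\bar R$. All lie inside the unit circle for small $\eta$. The principle of linearized stability [7] completes the proof. ∘

**Remark 3.2** The stability hypothesis concerns only the weights between hidden neurons. It holds if their matrix has spectral norm below $\min\tau_i^\star$. It also holds if that matrix is triangular with $W_{ii}^\star<\tau_i^\star$, as in the chain of [15]. The weights into and out of the output neuron are not restricted by it.

### 3.1 Convergence speedup

A time-varying gain removes the stability hypothesis and the need for slow adaptation. Put $\zeta=(x,w)$ and $g(\zeta)=(f(x,w),0)$, and let $c$ also denote the first unit vector of $\mathbb R^{m+d}$. We use an extended Kalman observer with exponential forgetting, in the spirit of [10]:
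$$\dot\zeta=g(\zeta)-(y-y^\star)R^{-1}c,\qquad \dot R=-\lambda R-g'(\zeta)^\top R-Rg'(\zeta)+cc^\top. \tag{4}$$
A positive definite $R$ stays positive definite. Let $\zeta^\star=(x^\star,w^\star)$ and $\kappa=\max_t\|g'(\zeta^\star(t))\|$.

**Theorem 3.3** *Let Assumptions 2.2 and 2.3 hold and let $\lambda\ge4\kappa$. Then (4) has a $T$-periodic solution $(\zeta^\star,R^\star)$ with $R^\star>0$, which is locally exponentially stable with rate $\lambda/3$. The neighbourhood and the constant can be chosen uniformly in the initial time and for $\lambda$ in a compact interval.*

**Proof:** Let $\Phi$ be the transition matrix of $g'(\zeta^\star(t))$, that is, of (2) together with $\dot p=0$. The integral
$$R^\star(t)=\int_{-\infty}^te^{-\lambda(t-s)}\Phi(s,t)^\top cc^\top\Phi(s,t)\,ds$$
converges, is periodic and solves the second equation of (4) along $\zeta^\star$. A vector in its kernel would give a silent variation, so $R^\star>0$ by Theorem 2.4.

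The linearized error of $\zeta$ satisfies $\dot e=(g'-R^{\star-1}cc^\top)e$. Hence
$$\tfrac d{dt}\,e^\top R^\star e=-\lambda\,e^\top R^\star e-(c^\top e)^2.$$
The linearized error of $R$ is driven by $e$, and its homogeneous part decays with rate at least $\lambda-2\kappa\ge\lambda/2$. The whole linearization thus decays like $(1+t)e^{-\lambda t/2}$. This bound and the quadratic bound for the nonlinear remainder are uniform as stated, since $R^\star$ is continuous in $(t,\lambda)$. ∘

### 3.2 Global convergence

To obtain a global scheme we restart (4) whenever it performs badly, a device familiar from universal adaptive control [8]. We first exclude false limits.

**Lemma 3.4** *Let $x^\star$ be a nondegenerate solution of a connected network (1). Let $\tilde x$ be any solution of a network with $m$ neurons and parameters $\tilde w$. Assume that all decay rates are nonzero and that $\tilde x_1\equiv x_1^\star$. Then $\tilde x=\Pi x^\star$ and $\tilde w=\Pi\cdot w^\star$ for a signed permutation $\Pi$ fixing $c$.*

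**Proof:** Regard the two networks as one. If $x_i^\star\equiv\pm\tilde x_k$, then subtracting their equations shows that
$$\sum_jW^\star_{ij}\sigma(x_j^\star)\mp\sum_l\tilde W_{kl}\sigma(\tilde x_l)$$
is affine in the joint state. By Corollary 4.4(ii), every $x_j^\star$ with $W_{ij}^\star\neq0$ agrees up to sign with some $\tilde x_l$. By connectedness all $m$ reference neurons have such partners, and by nondegeneracy the partners are distinct.

After renumbering and changing signs we therefore have $\tilde x=x^\star$. The corollary now gives $\tilde W=W^\star$. Finally $(\tilde\tau_i-\tau_i^\star)x_i^\star=\tilde\beta_i-\beta_i^\star$ forces both differences to vanish. ∘

Fix a probability distribution with a continuous positive density on $\mathbb R^{m+d}\times PD(m+d)\times(0,\infty)$. Stage $k=1,2,\dots$ begins at time $t_k$, with $t_1=0$, by drawing $(\zeta,R,\lambda)$ from this distribution independently of the past. It follows (4) as long as
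$$\|\zeta\|<k,\qquad\|R^{-1}\|<k,\qquad\min_i\tau_i>1/k,\qquad|y-y^\star|<ke^{-(t-t_k)}. \tag{5}$$
The next stage begins when (5) fails. The scheme uses only $m$ and the signal.

**Theorem 3.5** *Under Assumptions 2.2 and 2.3 the number of stages has finite expectation. Almost surely there is a signed permutation $\Pi$ fixing $c$ such that*
$$w(t)-\Pi\cdot w^\star=O(e^{-t}),\qquad x(t)-\Pi x^\star(t)\to0.$$

**Proof:** Fix a nontrivial compact interval of values $\lambda\geq\max(4\kappa,3)$. By Theorem 3.3 there are $r>0$ and $k_0$ with the following property. A stage $k\ge k_0$ never ends if $\lambda$ lies in this interval and $(\zeta,R)$ starts within distance $r$ of $(\zeta^\star(t_k),R^\star(t_k))$. By compactness, the probability of such a draw has a positive lower bound independent of $t_k$. So the number of stages has a geometric tail.

Consider the last stage, however it started. By (5) the correction term in (4) is $O(e^{-t})$. Hence $w=w_\infty+O(e^{-t})$, where $w_\infty$ has positive decay rates. Every subsequence of the bounded functions $x(\cdot+nT)$ has a further subsequence which converges locally uniformly to a solution of (1) with parameters $w_\infty$ and output $y^\star$.

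By Lemma 3.4 this limit is one of the finitely many periodic functions $\Pi x^\star$ with $w_\infty=\Pi\cdot w^\star$. So $x(nT)$ approaches a finite set and $x((n+1)T)-x(nT)\to0$. Therefore $x(nT)$ converges, and the claim follows. ∘

### 3.3 Replication phase

**Corollary 3.6** *Suppose that the orbit of $x^\star$ is hyperbolic and attracting for the reference network, and that learning converges as in Theorem 3.1, 3.3 or 3.5. Freeze $w$ at a sufficiently late time $t_0$ and run (1) from $x(t_0)$. Then the solution tends to a periodic orbit whose Hausdorff distance from the (suitably permuted) reference orbit is exponentially small in $t_0$.*

**Proof:** As in [15, Lemma 3.9], the Poincaré map has an attracting fixed point which depends smoothly on $w$ and has a locally uniform basin. The parameter error is exponentially small and the state error tends to zero. ∘

## 4 Linear Independence Condition

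We now work with the larger class of real systems
$$\dot x=Ax+b_0+\sum_{j=1}^nb_j\sigma(z_j),\qquad z_j=\ell_j(x)+c_j,\qquad x\in\mathbb R^N, \tag{6}$$
with arbitrary linear forms $\ell_j$ and an arbitrary invertible matrix $A$. A solution on an open interval is *nondegenerate* if no $z_j$ is constant and no two $z_j$ agree up to sign. An *exponential polynomial* is a finite sum $\sum_iP_ie^{\gamma_i}$ with complex polynomials $P_i$ and complex linear forms $\gamma_i$, its *frequencies*.

**Theorem 4.1** *Let $\det A\ne0$ and let $x$ be a real solution of (6).*

*(a) Suppose that no difference $\gamma_i-\gamma_k$ with $i\neq k$ is constant along $x$. If $\sum_iP_ie^{\gamma_i}$ vanishes along $x$, then every $P_i$ vanishes along $x$.*

*(b) If $x$ is nondegenerate and $(A,[b_1,\dots,b_n])$ is controllable, then no nonzero exponential polynomial vanishes along $x$.*

**Example 4.2** Invertibility of $A$ cannot be dropped from (a). The system $\dot x_1=1$, $\dot x_2=\frac12(1+\sigma(x_1))$ has a solution on which $e^{2x_2}=e^{2x_1}+1$.

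We need the following well-known fact; compare [13].

**Lemma 4.3** *Let $a_j$ be real numbers with distinct absolute values, and let $h_j$ be nonzero real numbers. Then the constant 1 and the functions $\theta\mapsto\sigma(a_j+h_j\theta)$ are LI.*

**Proof:** Among the terms occurring in a relation choose one with maximal $|h_j|$. It has a pole at $\theta=(i\pi/2-a_j)/h_j$. Another occurring term has a pole there only if $(a_k,h_k)=\pm(a_j,h_j)$, which is excluded. ∘

**Corollary 4.4** *Let all $\tau_i$ in (1) be nonzero and let $x$ be a solution.*

*(i) If $x$ is nondegenerate and $(A,W)$ is controllable, then $x_1,\dots,x_m,\sigma(x_1),\dots,\sigma(x_m)$ are algebraically independent over $\mathbb C$.*

*(ii) If the $x_j$, $j\in J$, are nonconstant and distinct up to sign, then no nontrivial combination $\sum_{j\in J}a_j\sigma(x_j)$ agrees along $x$ with an affine function of $x$.*

**Proof:** Part (i) follows from Theorem 4.1(b), since $\sigma(x_j)$ is a Möbius function of $e^{2x_j}$.

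For (ii), choose $t_0$ such that the $|x_j(t_0)|$ are distinct and the $\dot x_j(t_0)$ are nonzero for $j\in J$. Clear denominators in the supposed relation. Frequencies whose difference is constant along $x$ agree on $\dot x(t_0)$. By Theorem 4.1(a), the relation therefore survives if each $e^\gamma$ is multiplied by $e^{\theta\gamma(\dot x(t_0))}$. So $\sum_ja_j\sigma(x_j(t_0)+\theta\dot x_j(t_0))$ does not depend on $\theta$, and Lemma 4.3 applies. ∘

### 4.1 Relations along a solution

Let $\Gamma$ be a finitely generated additive group of linear forms on $\mathbb C^N$. For a subgroup $\Lambda$ let $\mathcal E_\Lambda$ be the ring of exponential polynomials with frequencies in $\Lambda$. We call $\Lambda$ *primitive* if $\Gamma/\Lambda$ is torsion free.

Let $\mathcal I\subset\mathcal E_\Gamma$ be the ideal of elements vanishing along $x$. We say that $\mathcal I$ *splits over* $\Lambda$ if, for every element of $\mathcal I$, the sum of its terms with frequencies in any one coset of $\Lambda$ again lies in $\mathcal I$. Equivalently, $\mathcal I$ is generated by $\mathcal I\cap\mathcal E_\Lambda$.

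The main step is the next proposition. It allows complex data, so that it can be applied to a quotient system.

**Proposition 4.5** *Let $x$ be an analytic solution, on a real interval, of*
$$\dot x=Ax+b_0+\sum_{j=1}^nb_js_j,\qquad s_j=1-\frac2{1+\alpha_je^{\omega_j(x)}},$$
*with complex data, $\det A\neq0$, $\alpha_j\neq0$ and $\omega_j\in\Gamma$. If some $\gamma\in\Gamma$ is not constant along $x$, then $\mathcal I$ splits over a primitive subgroup different from $\Gamma$.*

We prove it in Section 4.2. The theorem follows by dividing out the symmetries of $\mathcal I$, as is usual for results of Ax–Lindemann type.

**Proof of Theorem 4.1:** Constant terms $\sigma(z_j)$ can be absorbed into $b_0$, and terms which agree up to sign can be merged. So we may assume that $x$ is nondegenerate in (a) as well.

Let $\Gamma$ be generated by the given frequencies and the $2\ell_j$. If $\mathcal I$ splits over two primitive subgroups, it splits over their intersection. Hence there is a smallest primitive subgroup $\Lambda$ over which it splits.

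For $v\in\mathbb C^N$ let $\nabla_v$ be the directional derivative, and let $\partial_v$ differentiate the polynomial factors only:
$$\nabla_v(Pe^\gamma)=(\partial_vP+\gamma(v)P)e^\gamma.$$
This is the Jordan decomposition of $\nabla_v$ on finite-dimensional invariant subspaces. Consequently:

(∗) If $\nabla_v\mathcal I\subset\mathcal I$, then $\partial_v\mathcal I\subset\mathcal I$ and $\mathcal I$ splits over $\{\gamma:\gamma(v)=0\}$. In particular all forms in $\Lambda$ vanish at $v$.

Let $E$ be the subspace of all $v$ with $\partial_v\mathcal I\subset\mathcal I$. Put $\Omega=\prod_j(1+e^{2z_j})$, which is positive along $x$. The derivation
$$\mathcal D=\Omega\Bigl(\nabla_{Ax+b_0}+\sum_j\sigma(z_j)\nabla_{b_j}\Bigr)$$
of $\mathcal E_\Gamma$ preserves $\mathcal I$, because along $x$ it is $\Omega\,d/dt$.

*Step 1: $AE=E$, and the forms in $\Lambda$ vanish on $E$.* For $v\in E$ the commutator $[\partial_v,\mathcal D]=\Omega\nabla_{Av}$ preserves $\mathcal I$. Hence so does $\nabla_{Av}$. Now use (∗) and the invertibility of $A$.

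*Step 2: if $2\ell_j\notin\Lambda$, then $b_j\in E$.* Choose a homomorphism $h:\Gamma\to\mathbb R$ with kernel $\Lambda$. For real $\theta$, the automorphism $Pe^\gamma\mapsto e^{\theta h(\gamma)}Pe^\gamma$ preserves $\mathcal I$ and fixes $\mathcal E_\Lambda$ pointwise. Apply it to $\mathcal D\varphi$, where $\varphi\in\mathcal I\cap\mathcal E_\Lambda$, and divide by the image of $\Omega$. This gives
$$(\nabla_{Ax+b_0}\varphi)(x(t))+\sum_j\sigma\bigl(z_j(t)+\tfrac12\theta h(2\ell_j)\bigr)\,(\nabla_{b_j}\varphi)(x(t))=0$$
for all $t$ and $\theta$. Outside a discrete set of times the $|z_j(t)|$ are distinct. So Lemma 4.3 gives $\nabla_{b_j}\varphi\in\mathcal I$ whenever $2\ell_j\notin\Lambda$. Such $\varphi$ generate $\mathcal I$, and (∗) applies.

*Step 3: every form in $\Lambda$ is constant along $x$.* By Steps 1 and 2, the image of $x$ in $\mathbb C^N/E$ solves a system as in Proposition 4.5, with frequency group $\Lambda$. Let $\bar{\mathcal I}$ be its ideal of relations.

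This ideal generates $\mathcal I$. To see this, choose linear coordinates $(x',x'')$ with $E=\{x''=0\}$, and expand an element of $\mathcal I\cap\mathcal E_\Lambda$ in powers of $x'$. Since $\mathcal I$ is stable under differentiation in $x'$, all coefficients lie in $\mathcal I$, and hence in $\bar{\mathcal I}$.

If some form in $\Lambda$ were nonconstant, Proposition 4.5 would make $\bar{\mathcal I}$ split over a smaller primitive subgroup. Then $\mathcal I$ would split over it too, contrary to the choice of $\Lambda$.

*Step 4: conclusion.* By Step 3 the frequencies in (a) lie in distinct cosets of $\Lambda$, which proves (a). Step 3 also shows that no $2\ell_j$ lies in $\Lambda$. So $E$ is an $A$-invariant subspace containing $b_1,\dots,b_n$, and in case (b) it is all of $\mathbb C^N$. A nonzero polynomial in $\mathcal I$ would then have a nonzero constant derivative in $\mathcal I$, which is impossible. In particular no nonzero linear form is constant along $x$, and (b) follows from (a). ∘

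### 4.2 Expansion at large velocities

We use Ax's theorem [2] in the following form. *Let $g_1,\dots,g_r$, $r\ge1$, be analytic functions on an interval such that no nontrivial rational linear combination of them is constant. Then $\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

It allows us to send the state to infinity algebraically while the exponentials stay fixed. Some exponentials then move fast. We show that the expansion of the state cannot involve them, because integrating a sigmoid would produce a logarithm.

**Proof of Proposition 4.5:** Write $q^\gamma$ for the function $e^{\gamma(x(t))}$, and put
$$F=\mathbb C(q^\gamma:\gamma\in\Gamma),\qquad K=F(x_1,\dots,x_N).$$
Then $s_j\in F$, and $K$ is closed under $d/dt$. Let the rows of the matrix $G$ be a $\mathbb Z$-basis of $\Gamma$. Let $\langle\gamma,\cdot\rangle$ be the pairing with the integer coordinates of $\gamma$, so that $\langle\gamma,Gx\rangle=\gamma(x)$.

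*Step 1: scaling.* Choose a maximal family $g_1,\dots,g_r$ of components of $Gx$ as in Ax's theorem. By assumption $r\geq1$. The field $F$ has transcendence degree at most $r$, so some $g_i$ is transcendental over $F$. Hence $K$ has a real valuation $\operatorname{val}$ which is trivial on $F$ and negative on $g_i$. For a vector we take the minimum over its components.

Since $A$ is invertible, the identity matrix is a linear combination of $A,\dots,A^N$. Therefore
$$\mu=\max_{1\le k\le N}\frac{-\operatorname{val}(GA^kx)}k>0.$$
Adjoin an indeterminate $\epsilon$ and set $\operatorname{val}\sum a_i\epsilon^i=\min_i(\operatorname{val}a_i+i\mu)$. For a large integer $k_0$ put
$$v_0=\epsilon^{k_0}x,\qquad v_k=\epsilon^kGA^kx\quad(1\le k\le N),$$
and let $v=(v_0,\dots,v_N)$. Then $\operatorname{val}v\ge0$, and some component of $v_1,\dots,v_N$ has valuation zero.

Let $D=\epsilon\,d/dt$, with $D\epsilon=0$. The differential equation, together with the Cayley–Hamilton theorem for $v_N$, gives
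$$Dv=\mathcal Nv+\epsilon\psi,\qquad Dq^\gamma=\bigl(\langle\gamma,v_1\rangle+\epsilon\psi_\gamma\bigr)q^\gamma. \tag{7}$$
Here $\mathcal Nv=(0,v_2,\dots,v_N,0)$ is nilpotent, and $\psi$, $\psi_\gamma$ are affine in $s_1,\dots,s_n$ with coefficients in $\mathbb C[\epsilon,v]$.

*Step 2: a Puiseux expansion.* The domain $\mathcal B=F[\epsilon,v]$ has fraction field $K(\epsilon)$. Its elements of positive valuation form a prime ideal containing $\epsilon$. Inside this ideal choose a prime $\mathfrak p$ which is minimal over $\epsilon$. Then $\mathfrak p$ does not contain all components of $v_1,\dots,v_N$.

By Krull's principal ideal theorem, $\mathcal B/\mathfrak p$ has the same transcendence degree over $F$ as $K$. Choose components $u=(u_1,u_2,\dots)$ of $v$ which form a transcendence basis of $\mathcal B/\mathfrak p$ over $F$.

Now take a valuation of $K(\epsilon)$ which is nonnegative on $\mathcal B$ and has centre $\mathfrak p$. It is trivial on $F(u)$ and positive on $\epsilon$. So $(u,\epsilon)$ is a transcendence basis of $K(\epsilon)$ over $F$, and the valuation is $\epsilon$-adic on $F(u)(\epsilon)$. By Puiseux's theorem it is induced by an $F(u,\epsilon)$-embedding
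$$K(\epsilon)\subset H((\pi)),$$
where $H$ is a finite extension of $F(u)$ and $\epsilon$ is a positive power of $\pi$.

Write $[a]_i$ for the coefficient of $\pi^i$ in $a$. The components of $v$ lie in $H[[\pi]]$. We put $\bar v=[v]_0$ and note that $(\bar v_1,\dots,\bar v_N)\neq0$. The elements $u_l$, $q^\gamma$ and $s_j$ lie in $H$.

For $a\in F(u)$, equation (7) gives $Da=\sum_{i\ge0}\pi^iD_ia$ with derivations $D_i:F(u)\to H$. These extend uniquely to $H$. The formula
$$D\sum_la_l\pi^l=\sum_{i,l}\pi^{i+l}D_ia_l \tag{8}$$
holds on $F(u,\epsilon)$, and therefore on its algebraic extension $K(\epsilon)$. In particular
$$D_0\bar v=\mathcal N\bar v,\qquad D_0q^\gamma=\langle\gamma,\bar v_1\rangle q^\gamma.$$
It follows that $\bar v_1\ne0$, since otherwise $\bar v_1,\dots,\bar v_N$ would all vanish. Hence
$$\Lambda=\{\gamma\in\Gamma:\langle\gamma,\bar v_1\rangle=0\}$$
is a primitive subgroup different from $\Gamma$. Write $\Gamma=\Lambda\oplus\Gamma'$.

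Let $\mathcal R=\mathbb C[\bar v,q^\Lambda]$, and let $H_1$ be the algebraic closure in $H$ of its fraction field. The derivation $D_0$ preserves $\mathcal R$ and $H_1$, and it is locally nilpotent on $\mathcal R$.

*Step 3: the fast exponentials are independent.* We claim that
$$D_0(aq^\gamma)\neq0\qquad\text{for }\gamma\notin\Lambda,\ 0\neq a\in H_1. \tag{9}$$
Otherwise $D_0a/a=-\langle\gamma,\bar v_1\rangle$. Write the norm of $a$ over the fraction field of $\mathcal R$ as $a_1/a_2$, with $a_1,a_2\in\mathcal R$. Then
$$a_2D_0a_1-a_1D_0a_2=-k\langle\gamma,\bar v_1\rangle a_1a_2$$
for a positive integer $k$. On $\mathcal R$ the degree $\deg b=\max\{i:D_0^ib\ne0\}$ is additive on products and is lowered by $D_0$. So the left side has smaller degree than the nonzero right side, a contradiction.

It follows that the $q^\gamma$, $\gamma\in\Gamma'$, are LI over $H_1$. Indeed, a shortest relation can be normalized to have the term 1 at $\gamma=0$, and by (9) the derivation $D_0$ would shorten it. Thus $\mathcal L=H_1[q^{\Gamma'}]$ is a Laurent polynomial ring, and $H$ is finite over its fraction field. Counting transcendence degrees also shows that $H_1$ is algebraic over $\mathbb C(u,q^\Lambda)$.

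*Step 4: sigmoids have no algebraic primitives.* Put $\mathcal M=H_1+\sum_jH_1s_j$. We claim that
$$a\in H,\quad D_0a\in\mathcal M\quad\Longrightarrow\quad a\in H_1. \tag{10}$$
This is a pole order argument as in integration in finite terms [11].

First let $a$ lie in the fraction field of $\mathcal L$. Let $b\in\mathcal L$ be irreducible, normalized to have constant term 1. By (9), $D_0b$ is nonzero, and its monomials are the nonconstant monomials of $b$. If $b$ divided $D_0b$, comparison of Newton polytopes would put the quotient in $H_1$, and comparison of constant terms would make it zero. So $b$ does not divide $D_0b$. A pole of $a$ along $b$ therefore gives a pole of $D_0a$ of order at least two.

Each $s_j$ either lies in $H_1$ or equals $1-2/(1+a'q^\gamma)$ with $0\neq a'\in H_1$ and $0\ne\gamma\in\Gamma'$. The denominator is squarefree, so elements of $\mathcal M$ have at most simple poles. Hence $a\in\mathcal L$.

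Each injective homomorphism $\Gamma'\to\mathbb R$ defines a monomial valuation, and all these valuations are nonnegative on $\mathcal M$. So $\mathcal L\cap\mathcal M=H_1$. Thus $D_0a\in H_1$, and (9) gives $a\in H_1$.

For general $a\in H$, let $a_0$ be its normalized trace to the fraction field of $\mathcal L$. Then $D_0a_0=D_0a$, so $a_0\in H_1$ by the first case. The minimal polynomial of $a-a_0$ over that fraction field has coefficients annihilated by $D_0$. By the first case they lie in $H_1$, and hence so does $a-a_0$. This proves (10).

*Step 5: all coefficients $[v]_r$ have their entries in $H_1$.* This is true for $r=0$. Let $r\ge1$ and assume it for all smaller indices.

Let $\mathcal S$ be the set of expressions affine in $s_1,\dots,s_n$ with coefficients in $\mathbb C[\epsilon,v,q^\Lambda]$. By the induction hypothesis, $[\mathcal S]_i\subset\mathcal M$ for $i<r$. By (7), $\mathcal S$ contains $Du_l$ and $Dq^\gamma$ for $\gamma\in\Lambda$. Since $H_1$ is algebraic over $\mathbb C(u,q^\Lambda)$ and $\mathcal M$ is an $H_1$-vector space, we get
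$$D_iH_1\subset\mathcal M\qquad(i<r). \tag{11}$$

Let $P=\sum_{\gamma\in\Lambda}P_\gamma q^\gamma$, with complex polynomials $P_\gamma$ in the components of $v$, and suppose $P(\bar v)=0$. Let $\mathcal NP$ be its derivative along the linear vector field $\mathcal N$. Then $(\mathcal NP)(\bar v)=D_0(P(\bar v))=0$, and $\mathcal N^iP=0$ for large $i$. By (7),
$$D(P(v))\in(\mathcal NP)(v)+\Sigma+\epsilon\mathcal S,\qquad \Sigma=\sum_{\gamma\in\Lambda}\langle\gamma,v_1\rangle P_\gamma(v)q^\gamma.$$
We have $[P(v)]_0=0$ and $[P(v)]_i\in H_1$ for $i<r$. Taking the coefficient of $\pi^r$ and using (8) and (11), we obtain
$$D_0[P(v)]_r\in[(\mathcal NP)(v)]_r+[\Sigma]_r+\mathcal M. \tag{12}$$

Suppose first that only $\gamma=0$ occurs in $P$, so that $\Sigma=0$. Then (10), (12) and induction on the least $i$ with $\mathcal N^iP=0$ give $[P(v)]_r\in H_1$. In particular $[\langle\gamma,v_1\rangle]_r\in H_1$ for $\gamma\in\Lambda$.

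Since also $[\langle\gamma,v_1\rangle]_0=0$, it follows that $[\Sigma]_r\in H_1$ for general $P$. The same induction now gives $[P(v)]_r\in H_1$ for every $P$ with $P(\bar v)=0$.

Finally let $a$ be a component of $v$ which is not among the $u_l$. Take for $P$ the minimal polynomial of $[a]_0$ over $\mathbb C(u,q^\Lambda)$, with denominators cleared. As $[u]_r=0$, Taylor's formula gives
$$[P(v)]_r\in\frac{\partial P}{\partial a}(\bar v)\,[a]_r+H_1.$$
The partial derivative is a nonzero element of $H_1$, so $[a]_r\in H_1$.

*Step 6: conclusion.* By Step 5, $x=\epsilon^{-k_0}v_0$ has its entries in $H_1((\pi))$. Write an element of $\mathcal I$ as $\sum_{\gamma\in\Gamma'}\varphi_\gamma e^\gamma$ with $\varphi_\gamma\in\mathcal E_\Lambda$. Each $\varphi_\gamma(x)$ lies in $H_1((\pi))$, and the $q^\gamma$ are LI over $H_1$. Comparing coefficients of $\pi$ gives $\varphi_\gamma(x)=0$ for every $\gamma$. So $\mathcal I$ splits over $\Lambda$. ∘

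### 4.3 Persistent excitation of the sensitivities

**Proof of Theorem 2.4:** The conditions are necessary. The initial value of a neuron without a path to neuron 1 does not affect $y$. If $x_j$ is constant, a change of $W_{1j}$ can be compensated by $\beta_1$. If $x_j\equiv\pm x_k$, it can be compensated by $W_{1k}$.

Conversely, suppose that a nondegenerate solution of a connected network has a silent variation.

*Step 1: changing the biases.* Treat $X$ and $s$ as independent variables in the polynomial system
$$\dot X=AX+Ws+\beta,\qquad\dot s_j=(1-s_j^2)\dot X_j.$$
Append (2), with $X$, $s_j$ and $1-s_j^2$ in place of $x$, $\sigma(x_j)$ and $\sigma'(x_j)$. The $k$-th time derivative of $\xi_1$ is then $\mathcal O_k(X,s)\,(\xi,p)$, for a row vector $\mathcal O_k$ of polynomials.

The silent variation shows that all minors of size $m+d$ formed from these rows vanish at $(x(t),\sigma(x(t)))$ for all $t$. By Corollary 4.4(i) they vanish identically. So, by analyticity, *every* real solution $(X,s)$ has a silent variation.

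Fix positive numbers $u_1,\dots,u_m$ which are LI over $\mathbb Q$. For $\epsilon>0$ let $z$ solve
$$\dot z=Az+W\sigma(z)+u/\epsilon,\qquad z(0)=0.$$
Then $X=z+A^{-1}(u/\epsilon-\beta)$, $s=\sigma(z)$ solves the polynomial system. The constant shift between $X$ and $z$ can be absorbed into $\delta$. Hence (2) has a silent variation along $z$.

*Step 2: the limit of large biases.* Let $L_k$ be the set of neurons whose shortest path to neuron 1 has length $k$, so that $L_0=\{1\}$. If $i\in L_k$ and $W_{ij}\ne0$, then $j\in L_0\cup\dots\cup L_{k+1}$.

Use the time $\theta=t/\epsilon$, in which $z\to u\theta$ locally uniformly as $\epsilon\to0$. For $i\in L_k$ multiply $\xi_i$ by $\epsilon^k$, and multiply $\Delta_{il}$, $\delta_i$ and $\rho_i$ by $\epsilon^{k+1}$. Normalize the rescaled $(\xi(0),p)$ to length one and pass to a convergent subsequence. We obtain a nonzero solution $(\xi,p)$, with $\xi_1\equiv0$, of
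$$\frac{d\xi_i}{d\theta}=\sum_{j\in L_{k+1}}W_{ij}\sigma'(u_j\theta)\xi_j+\sum_l\Delta_{il}\sigma(u_l\theta)+\delta_i-\rho_iu_i\theta,\qquad i\in L_k. \tag{13}$$

*Step 3: there is no such solution.* Put $q_j=e^{-2u_j\theta}$. Then $\sigma(u_j\theta)=1+a(q_j)$ and $\sigma'(u_j\theta)=b(q_j)$, where
$$a(q)=\frac{-2q}{1+q}=2\sum_{r\ge1}(-q)^r,\qquad b(q)=\frac{4q}{(1+q)^2}=-4\sum_{r\ge1}r(-q)^r.$$
Integrate (13) layer by layer, beginning with the last. This shows that each $\xi_i$ has an asymptotic expansion, as $\theta\to+\infty$, in monomials in $q_1,\dots,q_m$ with coefficients in $\mathbb R[\theta]$. The expansions are unique by the choice of $u$, and they satisfy (13) formally. We identify the $\xi_i$ with these series and show by induction on $k$ that they vanish on $L_k$.

Assume this for $L_k$, and put $U=L_0\cup\dots\cup L_{k+1}$. In the equations of the layers $L_{k+1},L_{k+2},\dots$ the variables $q_l$ with $l\in U$ occur only in the source terms $a(q_l)$. So for $j$ in these layers
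$$\xi_j=\xi_j^0+\sum_{l\in U}\xi_j^l,$$
where $\xi_j^0$ contains no variable from $U$, and each monomial of $\xi_j^l$ contains $q_l$ and no other variable from $U$.

Moreover, for a fixed monomial $\mathfrak m$ in the variables outside $U$, the coefficient of $q_l^r\mathfrak m$ in $\xi_j^l$ is a real number which stays bounded as $r\to\infty$. This follows by descending induction on the layer. The coefficients of $a$ are bounded, each multiplication by $b$ contributes finitely many terms independently of $r$, and integration divides by a number of size at least $2ru_l$.

Now let $j\in L_{k+1}$, and choose $i\in L_k$ with $W_{ij}\neq0$. The left side of equation $i$ in (13) is zero. For $l\in U\setminus\{j\}$, its monomials containing both $q_j$ and $q_l$ give
$$W_{ij}b(q_j)\xi_j^l+W_{il}b(q_l)\xi_l^j=0,$$
where the second term is absent if $l\notin L_{k+1}$. So $\xi_j^l$ is $b(q_l)$ times a series not involving $q_l$. The coefficients of $b$ are unbounded, and therefore $\xi_j^l=0$.

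The monomials containing $q_j$ and no other variable from $U$ now give $W_{ij}b(q_j)\xi_j+\Delta_{ij}a(q_j)=0$. That is,
$$\xi_j=C(1+q_j),\qquad C=\frac{\Delta_{ij}}{2W_{ij}}.$$
In equation $j$ of (13), the coefficient of $q_j^2$ gives $\Delta_{jj}=0$. The coefficient of $q_j$ then gives $C=0$. This completes the induction.

As all series vanish, (13) gives $\Delta=0$, $\delta=0$ and $\rho=0$. Working back from the last layer, each function $\xi_i$ is then constant and tends to zero. So $(\xi,p)=0$, a contradiction. ∘

**Example 4.6** Controllability cannot be dropped from Theorem 2.4. For $\beta_2\ne0$ consider
$$\dot x_1=-x_1+\sigma(x_2),\qquad\dot x_2=-x_2+\sigma(x_3)+\beta_2,\qquad\dot x_3=-x_3+\sigma(x_3).$$
Take a solution with $x_2=x_3+\beta_2$ and $x_3\not\equiv0$, and choose $x_1(0)$ so that it is nondegenerate. The network is connected, so by Lemma 3.4 its output determines it up to signed permutation.

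With $k=\sigma(\beta_2)$, the addition theorem gives
$$\sigma'(x_2)\bigl(1+k\sigma(x_3)\bigr)=\frac{1-k^2}k\bigl(\sigma(x_2)-\sigma(x_3)\bigr).$$
Hence $\xi=(0,\,1+k\sigma(x_3),\,k\dot x_3)$ is a silent variation, with $\Delta_{13}=-\Delta_{12}=(1-k^2)/k$, $\Delta_{23}=k$, $\delta_2=1$, and all other entries of $p$ equal to zero. For deep feedforward tanh networks, by contrast, the regularity conditions that give uniqueness also give full rank [6].

## 5 Conclusions

For tanh networks with invertible leak and the controllability property, a polynomial identity in states and activations which holds along one nondegenerate trajectory holds identically. As a result, one scalar oscillation of a connected network of this kind is persistently exciting for all parameters, including those of the hidden neurons. In the setting of Assumptions 2.2 and 2.3, a lack of excitation is therefore never an intrinsic obstacle to the learning problem of [4].

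The results are qualitative. We have no lower bound for the smallest eigenvalue of the Fisher matrix, for the size of the basins, or for the probability that a restart succeeds. Theorem 3.1 concerns exact sensitivities and does not cover the approximate derivatives used in [4]. Noise, signals not generated by a network of the given size, the activation $\arctan$ and discrete time are not treated.

## A Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| LI | linearly independent |
| PE | persistently exciting, persistency of excitation |
| $PD(n)$ | symmetric positive definite $n\times n$ matrices |
| $\mathcal E_\Lambda$ | exponential polynomials with frequencies in $\Lambda$ |
| $H((\pi))$ | formal Laurent series with coefficients in $H$ |
| $[a]_i$ | coefficient of $\pi^i$ in $a$ |

## References

[1] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6:975–990, 1993.

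[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] T. Defourneau and M. Petreczky. Realization theory of recurrent neural networks and rational systems. arXiv:1903.05609, 2019.

[4] K. Doya and S. Yoshizawa. Adaptive neural oscillator using continuous-time back-propagation learning. *Neural Networks*, 2:375–385, 1989.

[5] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9:871–879, 1996.

[6] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[7] J. K. Hale. *Ordinary Differential Equations.* Wiley, New York, 1969.

[8] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6:87–91, 1985.

[9] P.-Y. Massé and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.

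[10] K. Reif, F. Sonnemann, and R. Unbehauen. An EKF-based nonlinear observer with a prescribed degree of stability. *Automatica*, 34:1119–1123, 1998.

[11] M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79:963–972, 1972.

[12] A. Ruiz, D. H. Owens, and S. Townley. Existence, learning, and replication of periodic motions in recurrent neural networks. *IEEE Transactions on Neural Networks*, 9:651–661, 1998.

[13] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5:589–593, 1992.

[14] S. Townley, A. Ilchmann, M. G. Weiß, W. McClements, A. C. Ruiz, D. H. Owens, and D. Prätzel-Wolters. Existence and learning of oscillations in recurrent neural networks. *IEEE Transactions on Neural Networks*, 11:205–214, 2000.

[15] M. G. Weiß. Learning oscillations using adaptive control. Preprint, Universität Kaiserslautern, 1997.

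[16] R. J. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1:270–280, 1989.
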